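\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}.}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{p_{\mathit{min}}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\down}{\textsc{down}}
\newcommand{\up}{\textsc{up}}
\newcommand{\stay}{\textsc{stay}}

\title{A Speed Limit for Loosely Self-stabilizing Congestion Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the congestion control model of Feldmann, G\"otte and Scheideler
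(SSS 2019). Each of $n$ clients contacts a server with its own probability.
The server accepts a constant number $\sigma\ge2$ of messages per round and may
answer them with new probabilities. From an arbitrary state, it has to bring the
sum of the probabilities into a given constant interval while leaving every client
a share of $\Omega(1/n)$. The known lower bound is $\Omega(\pmin^{-1}\log n+n)$
rounds, where $\pmin$ is the smallest initial probability, and the known upper
bound is $\tilde O(\pmin^{-1}+n^3)$.

We show that this lower bound cannot be attained, and we determine what has to
replace its linear term. Suppose that identifiers have $W$ bits and that the
protocol must work for all $n$ between $e^{W/\ln W}$ and $2^W$. We give a protocol
with $O(W)$ bits of memory, expected holding time $n^{\Omega(\log n)}$ and expected
convergence time
\[
O(\pmin^{-1}\log n)+(1+o(1))\,\frac{n\ln n}{\sigma\ln\ln n}.
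\]
We prove that no protocol achieves this bound with a smaller constant in the second
term, whatever its memory and holding time. For $W=O(\log n)$, our lower bound holds
from \emph{every} state in which all clients have constant probability, even if the
memory of the server correctly describes the whole system.
\end{abstract}

\section{Introduction}
Suppose that $n$ clients share one server, and that each of them sends a message
in every round with constant probability. The server can read only $\sigma$ of
these messages, so it wants to lower all probabilities to about $1/n$. If it knew
$n$, it could send the right value to each client it hears from, and the overload
would be over after $O(n)$ rounds.

A self-stabilizing server cannot trust its memory. If the stored value of $n$ is
much too large, the same reply nearly silences a client. The server can only
answer clients that contact it, so it may have to wait very long for a chance to
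correct the mistake. Fast recovery from overload thus competes with fast recovery
from corrupted memory.

Feldmann, G\"otte and Scheideler~\cite{FGS} introduced this model. They presented
a loosely self-stabilizing protocol with convergence time
$\tilde O(\pmin^{-1}+n^3)$ and a lower bound of $\Omega(\pmin^{-1}\log n+n)$. That
lower bound counts the rounds needed to hear from every client and does not use
the corruption of the server.

In this paper we determine the cost of that corruption. We prove a speed limit:
a protocol with expected convergence time $O((\pmin^{-1}+n)\log n)$ over a wide
range of sizes can only rarely undercut the current average probability by much
more than a factor of $\log n$. Consequently the average client has to be answered
about $\ln n/\ln\ln n$ times before a heavy overload ends. For identifiers of
logarithmic length we give a protocol that matches this number up to a factor of
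$1+o(1)$.

\section{Model and Definitions}\label{sec:model}

\subsection{System Model}
\paragraph{Network Model}
We use the model of~\cite{FGS}. There are a server and a set $V$ of $n$ clients
with distinct $W$-bit identifiers. The server knows $W$, but neither $n$ nor $V$.
Client $v$ stores a probability $p(v)\in(0,\hat p]$ that is a multiple of
$u=2^{-bW}$. We fix a constant $\hat p<1$ and a constant integer $b\ge2$, so
$u\le n^{-2}$. We write $P=\sum_v p(v)$, and $\pmin$ is the smallest probability
in the initial state.

\paragraph{Computational Model}
In each round every client $v$ independently \emph{pings} the server with
probability $p(v)$, sending its identifier and $p(v)$. If at most $\sigma$ clients
ping, all of them are \emph{received}. Otherwise a uniformly random set of $\sigma$
of them is received. Here $\sigma\ge2$ is a constant. The server then updates its
memory and may send each received client a \emph{reply}, which becomes the new
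probability of that client. A round without pings is \emph{empty}.

A \emph{protocol} is the rule of the server. It may depend on $W$, on the memory
of the server, on the set of received messages and on fresh random bits. A
\emph{state} consists of the clients, their probabilities and the memory of the
server. Guarantees have to hold for all initial states, and in particular for all
choices of identifiers.

\subsection{Problem Statement}
Fix constants $1\le L<R$. We use the safety condition of the main theorem
of~\cite{FGS}.

\begin{definition}[Safety]
A state is \emph{busy} if $P\in[L,R]$. It is \emph{weakly fair} if
$p(v)\ge\gamma P/n$ for all $v$, where the constant $\gamma>0$ may depend on the
protocol. It is \emph{safe} if it is busy and weakly fair.
\end{definition}

A loosely self-stabilizing protocol~\cite{Sudo12} comes with a set of
\emph{legitimate} states, all of which are safe. Its \emph{convergence time} is the
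number of rounds until a legitimate state is reached. Its \emph{holding time} is
the number of rounds for which an execution from a legitimate state stays safe. Our
lower bounds apply already to the time $\tau$ until the first safe state.

\begin{definition}[Admissible Sizes]
The size $n$ is \emph{admissible} if $e^{W/\ln W}\le n\le2^W$.
\end{definition}

If $W=O(\log n)$ and $n$ is large, then $n$ is admissible. Hidden constants may
depend on $\sigma,L,R,\hat p,b$ and $\gamma$.

\subsection{Technical Contributions}
\paragraph{Limiting an Arbitrary Server}
The lower bound has to cover servers with unlimited memory that use identifiers in
any way. Given an overloaded state, we keep the memory of the server and sample
each client with probability $\Theta(1/P)$. Any message set of the large system is,
up to a constant factor, at least as likely to arrive in the sampled system, apart
from messages of clients with very small probability. The sampled system has only
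about $n/P$ clients and has to converge correspondingly fast. This restricts the
replies in the large system.

\paragraph{Working at the Limit}
A matching protocol has to divide probabilities by almost $\log n$ in almost every
reply, and a corrupted server will sometimes do so wrongly. Waiting for $k$ clients
of probability $q$ takes about $q^{-1}\log(1+k)$ rounds, so such mistakes are
affordable if few clients suffer them. We allow large reductions only after a long
run of non-empty rounds. The lower the load, the more harmful such a reduction is,
but the sooner an empty round stops further ones.

\subsection{Our Contribution}
For all large $W$ and all admissible $n$, our protocol uses $O(W)$ bits, has
expected holding time $e^{\Omega(W^2)}$ and has expected convergence time
\begin{equation}\label{eq:main}
O(\pmin^{-1}\log n)+(1+o(1))\,\frac{n\ln n}{\sigma\ln\ln n}
\end{equation}
(Theorem~\ref{thm:upper}). Our main result is a lower bound on the time to recover
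from overload, in terms of the guarantee that a protocol gives for smaller systems
(Theorem~\ref{thm:lower}). Table~\ref{tab:lower} lists its consequences. By the
first row with $a=1$, no protocol satisfies~\eqref{eq:main} for all admissible sizes
with a constant below $1$ in place of $1+o(1)$. By all three rows, the bound
$\pmin^{-1}\log n+n$ is out of reach, both in expectation and with high
probability (w.h.p., meaning $1-n^{-\Omega(1)}$).

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Guaranteed convergence time & Sizes covered & Expected time from overload\\
\midrule
$O((\pmin^{-1}+n)\log^a n)$ in expectation, $a>0$ & admissible &
$\ge(1-o(1))\frac{n\ln n}{a\sigma\ln\ln n}$\\[2pt]
$O((\pmin^{-1}+n)\log n)$ w.h.p. & admissible & $\Omega(n\log n)$\\[2pt]
$\mathrm{poly}(\pmin^{-1},n)$ in expectation or w.h.p. & all above a constant &
$\Omega(n\log\log n)$\\
\bottomrule
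\end{tabular}
\caption{Lower bounds for $W=O(\log n)$. They hold from every state in which all
probabilities are at least a constant.}
\label{tab:lower}
\end{table}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:protocol}
gives the protocol. Section~\ref{sec:analysis} contains the upper and lower bounds.
Every proof that is omitted or sketched there is given in full in the appendix.

\section{Related Work}\label{sec:related}
\paragraph{Congestion Control}
The closest work is~\cite{FGS}, and we know of no published improvement of its
bounds. Its protocol has holding time $\Omega(n^c)$ for a chosen constant $c$ and
uses $O(W+\log n)$ bits. Its bounds are stated without our restriction on $W$. We
borrow from it the ideas of measuring the load over an interval and of averaging
the received probabilities with a rounding that preserves their sum. Its authors
also observe that reductions by a server with wrong information can delay
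convergence, and they bound this effect for their protocol. We turn the effect into
a lower bound for all protocols. Multiplicative decrease itself is
classical~\cite{CJ}.

\paragraph{Contention Resolution}
Adjusting sending probabilities according to idle slots is a standard technique
for multiple access channels, see for example~\cite{HvL}. Bender et
al.~\cite{Bender} prove a superlinear makespan bound for monotone backoff, where
backing off too fast also leads to long waits. In our setting probabilities may go
up and down freely, and the restriction on their decrease is a consequence of
self-stabilization.

\paragraph{Self-stabilization}
Loose stabilization~\cite{Sudo12} weakens the closure requirement of
self-stabilization~\cite{Dijkstra}. For population protocols, time-optimal loosely
stabilizing solutions are known for leader election, given a polynomial upper
bound on $n$~\cite{SEIM}, and for exact size counting~\cite{DG}. Regarding part of
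a population as a system of its own is a well-known way to prove impossibility in
that area~\cite{CIW,DE}. Doty and Graeber~\cite{DG} give a quantitative version, in
which the convergence time at a constant size bounds the holding time and the
memory at size $n$. Our argument belongs to this family. It uses a random subsystem
whose size follows the current load, so that only a constant factor in probability
is lost, and it yields a bound on the convergence time.

\section{Protocol Description}\label{sec:protocol}
The server divides time into \emph{epochs}. An epoch has $W^2$ \emph{listening}
rounds, in which no replies are sent, followed by $W^3$ \emph{acting} rounds. While
listening, the server decides whether the load should go down, go up or stay.
Whenever we discuss this protocol, $W$ is sufficiently large and $n$ is admissible.

\subsection{Variables and Constants}
Table~\ref{tab:vars} lists what the server uses. The constants depend only on $W$
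and the model. The variables take $O(W)$ bits and may initially hold any values in
their domains. Admissibility gives
\begin{equation}\label{eq:params}
\ell=(1+o(1))\ln\ln n,\qquad \lambda\le\ell^{-3}\ln n,\qquad
W=n^{o(1)},\qquad \Delta=n^{o(1)}.
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lp{10.3cm}@{}}
\toprule
$\ell,\ \kappa,\ \eta$ & $\ell=\ln W$, $\kappa=1/(1-\hat p)$ and $\eta=(R-L)/5$.\\
$\lambda=W/\ell^4$ & The factor of a large reduction.\\
$\Delta=2\lceil W^2e^{\kappa\lambda}\rceil$ & The run length that permits large
reductions.\\
$p_0$ & The largest multiple of $u$ that is at most $W^{-4}$.\\
\midrule
$t\in\{0,\dots,W^2+W^3-1\}$ & The position in the epoch.\\
$c\in\{0,\dots,W^2\}$ & The number of empty listening rounds in the epoch.\\
$x\in\{0,u,\dots,p_0\}$ & The largest probability received in the epoch, capped
at $p_0$.\\
$r\in\{0,\dots,\Delta\}$ & The number of rounds since the last empty one, capped
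at $\Delta$.\\
$\mathit{mode}$ & One of \down, \up\ and \stay.\\
\bottomrule
\end{tabular}
\caption{Constants (top) and variables (bottom) of the server.}
\label{tab:vars}
\end{table}

\subsection{Measuring the Load}
Let $\Lambda=-\sum_v\ln(1-p(v))$, so that a round is empty with probability
$e^{-\Lambda}$. We have
\begin{equation}\label{eq:load}
P\le\Lambda\le\frac{P}{1-\max_v p(v)}\le\kappa P .
\end{equation}
After listening, the server estimates $\Lambda$ by $\ln(W^2/c)$, which is $\infty$
for $c=0$. It chooses \down\ if the estimate exceeds $R-2\eta$, \up\ if it is below
$L+2\eta$, and \stay\ otherwise.

\subsection{Core Protocol}
Algorithm~\ref{alg} uses three operations. It \emph{clips} a probability $p$ to
$\min\{p,p_0\}$. It \emph{balances} a list of values by replacing them with
multiples of $u$ that have the same sum and differ by at most $u$. Finally, it
\emph{cuts} a value $a$ to
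\[
\cut_\mu(a)=\min\bigl\{a,\ \lceil\max\{x,a\}/\mu\rceil_u\bigr\},
\]
where $\lceil\cdot\rceil_u$ rounds up to a multiple of $u$. A cut is \emph{deep} if
$\mu=\lambda$ and \emph{shallow} if $\mu=8$.

\begin{algorithm}[ht]
\caption{One round at the server}\label{alg}
\begin{algorithmic}[1]
\State Let $v_1,\dots,v_k$ be the received clients and $a_i\gets\min\{p(v_i),p_0\}$
\State $x'\gets\max\{x,a_1,\dots,a_k\}$
\If{$t<W^2$} \Comment{Listening}
  \State \textbf{if} $k=0$ \textbf{then} $c\gets\min\{c+1,W^2\}$
  \State \textbf{if} $t=W^2-1$ \textbf{then} choose $\mathit{mode}$ from $c$
\Else \Comment{Acting}
  \If{$\mathit{mode}=\down$ and $r=\Delta$}
    \State $a_i\gets\cut_\lambda(a_i)$ for all $i$
  \Else
    \State Balance $a_1,\dots,a_k$
    \State \textbf{if} $\mathit{mode}=\down$ \textbf{then}
           $a_i\gets\cut_8(a_i)$ for all $i$
    \State \textbf{if} $\mathit{mode}=\up$ \textbf{then}
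           $a_i\gets\min\{2a_i,p_0\}$ for all $i$
  \EndIf
  \State Send $a_i$ to $v_i$ for all $i$
\EndIf
\State \textbf{if} $k=0$ \textbf{then} $r\gets0$ \textbf{else}
       $r\gets\min\{r+1,\Delta\}$
\State $x\gets x'$ and $t\gets(t+1)\bmod(W^2+W^3)$
\State \textbf{if} $t=0$ \textbf{then} $x\gets0$ and $c\gets0$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}
Let $\theta_0=1/(16\kappa n)$ and $I=[L+\eta/2,\,R-\eta]$.

\begin{definition}[Legitimate State]
A state is \emph{legitimate} if $t=c=x=0$, $r<\Delta/2$, $P\in I$ and
$\theta_0/2\le p(v)\le p_0$ for all $v$.
\end{definition}

Such a state is safe with $\gamma=1/(32\kappa R)$.

\begin{theorem}\label{thm:upper}
Let $W$ be sufficiently large and $n$ admissible. From any state,
Algorithm~\ref{alg} reaches a legitimate state within
\[
O(\pmin^{-1}\log n)+(1+o(1))\,\frac{n\ln n}{\sigma\ln\ln n}
\]
rounds in expectation. The first term can be omitted if $\pmin\ge1/n$. The expected
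holding time is $e^{\Omega(W^2)}$.
\end{theorem}

We call every epoch except the one in progress at time $0$ \emph{regular}. A
\emph{boundary} is the start of a regular epoch. The following events are
\emph{mishaps}.
\begin{itemize}
\item[(M1)] After the listening rounds of a regular epoch, one of these four
implications fails:
\[
\Lambda\ge R-\eta\ \Rightarrow\ \down\ \Rightarrow\ \Lambda\ge R-3\eta,\qquad
\Lambda\le L+\eta\ \Rightarrow\ \up\ \Rightarrow\ \Lambda\le L+3\eta .
\]
\item[(M2)] After the listening rounds of a regular epoch, $\Lambda\ge1$ and
$x<\min\{p_0,P/(2n)\}$.
\item[(M3)] A round that starts with $P\ge W^3$ is empty.
\item[(M4)] There are $\Delta/2$ consecutive non-empty rounds that all start with
$P\le\lambda$.
\end{itemize}

\begin{lemma}\label{lem:mishap}
There is $\xi=e^{-\Omega(W^2)}$ such that, for every stopping time $T$, a mishap
occurs in the first $T$ rounds with probability at most $\xi\,\E[T]$.
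\end{lemma}

The proof is in Appendix~\ref{app:mishap}.

\subsection{Convergence Time}
We analyze three consecutive phases. In the next four lemmas the execution, and
with it the current phase, is \emph{stopped} at the end of the round in which the
first mishap occurs.

\subsubsection*{Phase I: Removing Heavy Overload}
This phase ends at the first boundary with $P\le W^4$.

\begin{lemma}\label{lem:phase1}
The expected length of Phase I is at most $(1+o(1))\,n\ln n/(\sigma\ln\ln n)$.
\end{lemma}
\begin{proof}[Proof Sketch]
After about $\Delta$ rounds all cuts are deep. An upper bound on the probabilities
of almost all clients then falls by a factor of $\lambda/\ell^4$ every
$(1+o(1))n/\sigma$ rounds. Few replies are wasted, because clients that were just
cut are rarely received while the others carry most of the load. See
Appendix~\ref{app:phase1}.
\end{proof}

\subsubsection*{Phase II: Removing the Remaining Overload}
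This phase ends at the first boundary, from the end of Phase I on, at which
$P\le R-\eta$ and all probabilities are at most $p_0$. Only $O(\ell)$ halvings of
the typical probability remain, and each takes $O(n\ell)$ rounds
(Appendix~\ref{app:phase2}).

\begin{lemma}\label{lem:phase2}
The expected length of Phase II is $O(n\ell^2)$.
\end{lemma}

\subsubsection*{Phase III: Restoring Weak Fairness}
This phase ends when the state is legitimate. Its length depends on how many
clients started too low or were cut too far. Let $\mathcal T$ be the set of numbers
$\theta_0,\theta_0/2,\theta_0/4,\dots$ that are at least $u$. For
$\theta\in\mathcal T$, let $k(\theta)$ be the number of clients that start below
$\theta$ plus the number of cuts in the stopped execution that lower a value and
have a result below $\theta$. Put
\[
\Gamma=\sum_{\theta\in\mathcal T}\frac{\ln(1+k(\theta))}{\theta}.
\]

\begin{lemma}\label{lem:damage}
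$\E[\Gamma]=O(\pmin^{-1}\log n+\ell^{-2}n\log n)$. The first term can be omitted if
$\pmin\ge1/n$.
\end{lemma}

\begin{lemma}\label{lem:phase3}
The expected length of Phase III is $O(n+\E[\Gamma])$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:phase3}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, convergence]
By the four lemmas and~\eqref{eq:params}, the expected time until a legitimate state
or a mishap is at most a bound $B$ of the claimed form. Since $\pmin\ge u$, we have
$B\le B^*=2^{O(W)}$ for all initial states. After a mishap we regard the current
state as a new initial state. By Lemma~\ref{lem:mishap}, each attempt ends in a
mishap with probability at most $\xi B^*\le1/2$. All attempts after the first
therefore add at most $2\xi(B^*)^2=o(1)$ rounds in expectation.
\end{proof}

\subsection{Holding Time}
\begin{proof}[Proof of Theorem~\ref{thm:upper}, holding]
Start in a legitimate state. As $t=c=x=0$, we may count the first epoch as regular.
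Until the first mishap, $P$ stays in $I$ by Lemma~\ref{lem:facts}(c). Since
$R\le\lambda$, the absence of (M4) keeps $r<\Delta$, so there are no deep cuts.
Shallow cuts lower no value to below $\theta_0$ by Lemma~\ref{lem:facts}(b).
Balancing and doubling do not lower the minimum. Hence all states before the first
mishap are safe. By Lemma~\ref{lem:mishap}, the first $\lfloor1/(2\xi)\rfloor$
rounds contain no mishap with probability at least $1/2$.
\end{proof}

\subsection{Tightness}
We now consider an arbitrary protocol, with any $W$ and any fairness constant
$\gamma$. Let $\varphi=\min\{\gamma,1/2\}$. In a safe state with $m$ clients, every
probability is at least $\varphi/m$.

The first term of~\eqref{eq:main} is needed for $\pmin<\varphi/n$, as observed
in~\cite{FGS}. If all clients start at such a value, each has to ping, and they all
do so within $\ln n/(4\pmin)$ rounds with probability at most $(1-n^{-1/2})^n$. For
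the second term we use the guarantee of the protocol only on the following states,
none of which is safe.

\begin{definition}[Test State]
A \emph{test state of size $m$} is a state with $m$ clients whose smallest
probability lies in $[\varphi/(4m),\varphi/(2m)]$.
\end{definition}

Let $m_*=\max\{\sigma,4/\varphi,1/\hat p\}$. We say that a protocol \emph{needs $T$
rounds} from a state if $\E[\tau]\ge T$ and $\Pr[\tau\le t]\le t/T$ for all $t\ge0$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $W$ and integers $n_0\ge m_*$ and $n$ with $2Rn_0<n\le2^W$. Let $S$ be any state
with $n$ clients whose probabilities are all at least $1/n_0$. Each hypothesis below
is required for all test states of all sizes $m\in[n_0,n]$.
\begin{itemize}
\item[(a)] If $\E[\tau]\le Gm$ for some $G\ge2$, then for every
$\varepsilon\in(Rn_0/n,1/2]$ the protocol needs
\[
\frac{(1-\varepsilon)\,n\,\ln\bigl(\varepsilon n/(Rn_0)\bigr)}
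     {\sigma\,\bigl(\ln(G/\varepsilon)+O(1)\bigr)}
\]
rounds from $S$.
\item[(b)] If $\Pr[\tau>Km\ln m]\le m^{-\beta}$ for constants $K\ge1$ and
$\beta\in(0,1]$, then it needs $\Omega\bigl(n\ln(n/(2Rn_0))\bigr)$ rounds from $S$.
\item[(c)] If $\Pr[\tau>m^K]\le m^{-\beta}$ for constants $K\ge1$ and
$\beta\in(0,1]$, then it needs
$\Omega\bigl(n\,(\ln\ln(n/(2R))-\ln\ln n_0)\bigr)$ rounds from $S$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
In case (a), a test state of size $m$ produces a small reply $q$ in its first round
with probability at most $qGm$, since the recipient then stays silent for about
$1/q$ rounds. Sampling transfers this bound to every overloaded state with
$n/P\approx m$. Replies are thus rarely much smaller than $P/(nG)$. Up to a
truncation, the sum of the $(1-\varepsilon)n$ largest values $\ln(1/p(v))$ then
grows by at most $\sigma(\ln(G/\varepsilon)+O(1))$ per round in expectation. See
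Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}
The bounds of Table~\ref{tab:lower} hold as $n\to\infty$ with $W=O(\log n)$. For the
first two rows it suffices that all initial probabilities are at least $n^{-o(1)}$.
\end{corollary}
\begin{proof}
The smallest probability in a test state of size $m$ is $\Theta(1/m)$. For the first
two rows, take $n_0=\lceil\max\{e^{W/\ln W},\pmin^{-1}\}\rceil=n^{o(1)}$, where
$\pmin$ refers to $S$. Apply (a) with $G=O(\log^a n)$ and $\varepsilon=1/\ln\ln n$,
and (b), respectively. For the third row, apply (c) with a large constant $n_0$.
A polynomial bound in expectation implies its hypothesis by Markov's inequality.
\end{proof}

\section{Conclusion}
For $W=O(\log n)$, among the protocols with expected convergence time
$O((\pmin^{-1}+n)\log n)$ at all admissible sizes, the best possible expected time
to recover from constant probabilities is $(1+o(1))\,n\ln n/(\sigma\ln\ln n)$. The
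capacity of the server accounts only for a linear number of these rounds.

\begin{remark}
If $n$ is part of the code of the server, then $O(n)$ expected rounds suffice from
any state with $\pmin\ge R/n$.
\end{remark}

Indeed, let the server always reply $q=\lceil(L+R)/(2n)\rceil_u$. For large $n$ the
state is safe, with $\gamma=1/2$, as soon as $P\le R$. Until then the unanswered
clients have total probability at least $P-nq=\Omega(P)$. By Lemma~\ref{lem:recv},
$\Omega(1)$ of them are received per round in expectation. In contrast,
Theorem~\ref{thm:lower} applies even when the correct $n$ is stored in corruptible
memory.

Our protocol does not cover identifiers that are much longer than $\log n$ bits, and
we have matched Table~\ref{tab:lower} only in its first row with $a=1$.

\appendix

\section{Tools from Probability Theory}
We write $z^+=\max\{z,0\}$.

\begin{lemma}[Reception]\label{lem:recv}
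In any state, client $v$ is received with probability at least $p(v)/(P+1)$. For a
set $A$ of at most $\sigma$ clients, all of $A$ is received with probability at most
$\prod_{v\in A}\bigl(e\sigma p(v)/P\bigr)$.
\end{lemma}
\begin{proof}
Let $j=|A|\ge1$ and let $Y$ be the number of pings from outside $A$. For $A=\{v\}$
the probability is at least $p(v)\,\E[1/(Y+1)]$, and Jensen's inequality gives the
first claim.

Given $Y$ and given that all of $A$ pings, all of $A$ is received with probability
at most $\binom\sigma j/\binom{Y+j}j$. For $z\in[0,1]$ we have
$\E[(1-z)^Y]=\prod_{w\notin A}(1-zp(w))\le e^je^{-zP}$. By the beta integral,
\[
\E\left[\binom{Y+j}{j}^{-1}\right]
=j\int_0^1z^{j-1}\,\E[(1-z)^Y]\,dz\le\frac{e^j\,j!}{P^j}.
\]
The second claim follows from $\binom\sigma j\,j!\le\sigma^j$.
\end{proof}

The next lemma is standard. Its second part is a form of multiplicative
drift~\cite{DJW}.

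\begin{lemma}[Drift]\label{lem:drift}
Suppose that it is determined before each round whether the round is \emph{marked}.
Expectations in a round are conditioned on the past.
\begin{itemize}
\item[(a)] Suppose that the rounds have nonnegative gains of total at most $B$, and
that every marked round has expected gain at least $\delta$. Then the expected
number of marked rounds is at most $B/\delta$.
\item[(b)] Let $X\ge0$ be non-increasing and initially at most $B$, and let
$0<B'\le B$. Suppose that every marked round starts with $X>B'$ and decreases $X$ by
at least $\delta X$ in expectation. Then the expected number of marked rounds is at
most $(1+\ln(B/B'))/\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), sum the conditional expectations of the gains. For (b), give a round that
moves from $X>B'$ to $X'$ the gain $(X-X')/X$. This is at most $\ln(X/X')$ and at
most $1$. Using the second bound only for the round with $X'\le B'$, we see that the
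total gain is at most $\ln(B/B')+1$.
\end{proof}

\section{Lower Bound}\label{app:lower}
Fix a protocol and $W$. Let $Z$ be the smallest reply of the next round, with
$Z=\infty$ if there is none. Let $\pi_m(q)$ be the supremum of $\Pr[Z\le q]$ over all
test states of size $m$.

\begin{lemma}\label{lem:silence}
For a test state of size $m$, $0<q<\varphi/m$ and $t\ge0$, we have
\[
\Pr[\tau>t]\ge\Pr[Z\le q]\,(1-q)^t\qquad\text{and}\qquad
\E[\tau]\ge\Pr[Z\le q]/q .
\]
\end{lemma}
\begin{proof}
The test state is not safe. If a client gets a reply of at most $q$ in the first
round, no state is safe until that client pings again. This gives the first bound.
Summing it over $t=0,1,\dots$ gives the second.
\end{proof}

The following lemma transfers such bounds to larger systems.

\begin{lemma}[Sampling]\label{lem:sample}
Consider any state with $n$ clients and $P\ge1$. Let $m$ be an integer with
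$\max\{m_*,\sigma+n/P\}\le m\le n$. Then for all $q>0$,
\[
\Pr[Z\le q]\le\frac{e\sigma n}{mP}+4(4e\sigma)^\sigma\,\pi_m(q).
\]
\end{lemma}
\begin{proof}
Since $u\le m^{-2}\le\varphi/(4m)$, there is a multiple $\rho$ of $u$ in
$[\varphi/(4m),\varphi/(2m)]$, and $\rho\le\hat p$. Let
$V'=\{v:p(v)\ge\rho\}$. By Lemma~\ref{lem:recv}, some client outside $V'$ is received
with probability at most $e\sigma n\rho/P\le e\sigma n/(mP)$.

Let $A$ range over the subsets of $V'$ with $1\le|A|\le\sigma$. Let $f(A)$ be the
probability that the server, with its present memory, sends a reply of at most $q$
when it receives exactly the messages of $A$. Put
\[
F=\sum_A f(A)\prod_{v\in A}\frac{p(v)}P .
\]
By Lemma~\ref{lem:recv}, $\Pr[Z\le q]\le e\sigma n/(mP)+(e\sigma)^\sigma F$. It
remains to prove $\pi_m(q)\ge4^{-\sigma-1}F$.

Form $U$ by including each client of $V'$ independently with probability $1/(4P)$.
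If $|U|<m$, define a state $S_U$ as follows. The server keeps its memory. The clients
of $U$ keep their identifiers and probabilities. We add $m-|U|\ge1$ \emph{fillers}
with probability $\rho$, whose identifiers are taken from $V\setminus U$. Then $S_U$
is a test state of size $m$.

Toss the ping coins of all clients of $V'$ and of $m$ potential fillers in advance,
independently of $U$. Fix $A$ and condition on the event that all of $A$ lies in $U$
and pings. This event has probability $\prod_{v\in A}(p(v)/(4P))$. Each of the
following has conditional probability at most $1/4$.
\begin{itemize}
\item $|U\setminus A|\ge m-\sigma$. This follows from Markov's inequality, since the
mean is at most $n/(4P)$.
\item A client of $U\setminus A$ pings. The expected number of such clients is at
most $P/(4P)$.
\item A filler pings. The expected number of such fillers is at most $m\rho\le1/4$.
\end{itemize}
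So with probability at least $4^{-\sigma-1}\prod_{v\in A}(p(v)/P)$, the state $S_U$
is defined and exactly $A$ pings in it. The server then has the same memory and input
as in the definition of $f(A)$. These events are disjoint for different $A$. Hence,
with probability at least $4^{-\sigma-1}F$, the state $S_U$ is defined and produces a
reply of at most $q$. Conditioning on $U$ shows that this probability is at most
$\pi_m(q)$.
\end{proof}

Next we turn a limit on single replies into a bound on the time.

\begin{lemma}[Descent]\label{lem:descent}
Let $d:(0,\infty]\to\mathbb R$ be bounded and non-increasing, and let
$\varepsilon\in(0,1)$ and $\delta>0$. Suppose that every state with $n$ clients and
$P>R$ satisfies
\begin{equation}\label{eq:speed}
\E\Bigl[\bigl(d(Z)-d(P/(\varepsilon n))\bigr)^+\Bigr]\le\delta .
\end{equation}
Then from every state with $n$ clients and $H:=d(R/(\varepsilon n))-d(\pmin)>0$, the
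protocol needs $(1-\varepsilon)nH/(\sigma\delta)$ rounds.
\end{lemma}
\begin{proof}
Let $k=\lfloor\varepsilon n\rfloor$ and let $\Psi$ be the sum of the $n-k$ largest of
the numbers $d(p(v))$. We use the standard fact (see~\cite{OT}) that for every real
$D$,
\[
\Psi\le(n-k)D+\sum_v\bigl(d(p(v))-D\bigr)^+,
\]
with equality if $D$ is the smallest of those $n-k$ numbers. Call this number $D^*$.
It is the value of $d$ at the $(k+1)$-st largest probability. That probability is at
most $P/(k+1)$, so $D^*\ge d(P/(\varepsilon n))$.

Apply the equality before a round and the inequality, with the same $D^*$, after it.
At most $\sigma$ clients change, and each of them ends at a probability of at least
$Z$. Thus $\Psi$ grows by at most
\[
g=\sigma\bigl(d(Z)-d(P/(\varepsilon n))\bigr)^+ .
\]
Let $\tau'\le\tau$ be the first time with $P\le R$. Initially
$\Psi\le(n-k)\,d(\pmin)$, and at time $\tau'$ we have
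$\Psi\ge(n-k)D^*\ge(n-k)\,d(R/(\varepsilon n))$. So if $\tau'$ is finite, the values
$g$ of the first $\tau'$ rounds sum to at least $(1-\varepsilon)nH$. Each of them has
conditional expectation at most $\sigma\delta$, which gives
$\sigma\delta\,\E[\tau']\ge(1-\varepsilon)nH$. Markov's inequality for the sum over
the first $\min\{\tau',\lfloor t\rfloor\}$ rounds gives the bound on
$\Pr[\tau\le t]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We verify~\eqref{eq:speed}. Take any state with $n$ clients and $P>R$, and let
$N=\max\{n/P,n_0\}$. For real $y\ge2$ let $m=\lceil yN\rceil$. Then
$\sigma+n/P\le m\le2yN$ and $m\ge n_0$. Define
$\nu(p)=\min\{n,\max\{n_0,1/p\}\}$. We claim that
\begin{equation}\label{eq:tail}
\Pr[\nu(Z)\ge1/q]=O\bigl(1/y+\pi_m(q)\bigr)\qquad\text{for }0<q<\varphi/m,
\end{equation}
and that this probability is $0$ if $m>n$. Indeed, $1/q>m\ge n_0$, so the event
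requires both $m\le n$ and $Z\le q$, and Lemma~\ref{lem:sample} applies. All values
of $q$ chosen below are smaller than $\varphi/m$, and we may assume $m\le n$ when
bounding $\pi_m(q)$.

(a) Let $d=\ln\nu$ and $q=\varphi/(2y^2NG)$. Lemma~\ref{lem:silence} gives
$\pi_m(q)\le qGm\le1/y$. By~\eqref{eq:tail},
\[
\Pr\bigl[d(Z)\ge\ln(2NG/\varphi)+2\ln y\bigr]=O(1/y)\qquad\text{for all }y\ge2 .
\]
Integrating this tail gives $\E[(d(Z)-\ln(NG))^+]=O(1)$. Moreover,
$d(P/(\varepsilon n))\ge\ln(\varepsilon N)$. So~\eqref{eq:speed} holds with
$\delta=\ln(G/\varepsilon)+O(1)$. For the state $S$ we have
$H=\ln(\varepsilon n/(Rn_0))$, and Lemma~\ref{lem:descent} gives the claim.

(b) Let $d=\ln\nu$, $\varepsilon=1/2$ and $q=\varphi\beta/(8KyN)$. Then
$q\le\beta/(4Km)$, so
\[
(1-q)^{Km\ln m}\ge e^{-2qKm\ln m}\ge m^{-\beta/2}.
\]
Lemma~\ref{lem:silence} gives $\pi_m(q)\le m^{-\beta/2}\le y^{-\beta/2}$. Hence
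$d(Z)$ exceeds $\ln N+\ln y+O(1)$ with probability $O(y^{-\beta/2})$. As in (a), we
obtain~\eqref{eq:speed} with $\delta=O(1)$, and $H=\ln(n/(2Rn_0))$.

(c) Let $d=\ln\ln\nu$, $\varepsilon=1/2$ and $q=\varphi/(2(2yN)^K)$. Then
$(1-q)^{m^K}\ge1/2$, so $\pi_m(q)\le2y^{-\beta}$ by Lemma~\ref{lem:silence}. Since
$N\ge m_*\ge8$, we have
\[
\ln\ln(1/q)\le\ln\ln N+\ln y+O(1)\qquad\text{and}\qquad
d(2P/n)\ge\ln\ln(N/2)\ge\ln\ln N-O(1).
\]
Integrating~\eqref{eq:tail} gives~\eqref{eq:speed} with $\delta=O(1)$. Here
$H=\ln\ln(n/(2R))-\ln\ln n_0$.
\end{proof}

\section{Mishaps and Invariants}\label{app:mishap}
The rest of the appendix concerns Algorithm~\ref{alg}. In every state, the clients
with $p(v)\ge P/(2n)$ have total probability at least $P/2$. Also, balancing does not
increase $\sum_if(a_i)$ for any convex $f$. Up to a permutation, it can be carried
out by repeatedly moving $u$ from one value to another that is smaller by at least
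$2u$, and no such move increases the sum.

\begin{proof}[Proof of Lemma~\ref{lem:mishap}]
Charge each mishap to the first of the rounds that define it. It suffices to show
that, given the past, a mishap is charged to a given round with probability
$e^{-\Omega(W^2)}$. The lemma then follows by summing over the rounds $i$, because
the event $T\ge i$ is determined before round $i$.

The listening rounds of an epoch are independent and identically distributed. For
(M1), the fraction $c/W^2$ has to deviate from its mean $e^{-\Lambda}$ by a positive
constant, so Hoeffding's inequality applies. For (M2), we have $P\ge1/\kappa$
by~\eqref{eq:load}. By Lemma~\ref{lem:recv}, each listening round then receives some
client with $p(v)\ge P/(2n)$ with probability at least
$P/(2\sigma(P+1))=\Omega(1)$. Event (M3) has probability at most $e^{-W^3}$. Event
(M4) has probability at most $(1-e^{-\kappa\lambda})^{\Delta/2}\le e^{-W^2}$.
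\end{proof}

From now on the execution is stopped at the first mishap. New values of
$\mathit{mode}$, $x$ and $r$ affect replies only in later rounds, so a mishap does not
affect any reply of the stopped execution.

\begin{lemma}\label{lem:facts}
The stopped execution has the following properties.
\begin{itemize}
\item[(a)] If $K\ge R$ and $P\le K$ at a boundary, then $P\le K$ from then on.
\item[(b)] In the acting rounds of a regular \down\ epoch that starts with total
probability $P$, we have $x\ge\min\{p_0,P/(2n)\}\ge8\theta_0$. In particular, no
shallow cut in such an epoch lowers a value to below $\theta_0$.
\item[(c)] If all probabilities are at most $p_0$ at a boundary, they remain so. If
in addition $P\in I$ at that boundary, then $P\in I$ from then on.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Only \up\ epochs increase $P$. They start with $P\le\Lambda\le L+3\eta=R-2\eta$
and add at most $\sigma W^3p_0\le\sigma/W\le\eta$.

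(b) Such an epoch starts with $\Lambda\ge R-3\eta\ge1$, and hence with
$P\ge1/\kappa$. Now use the absence of (M2).

(c) No reply exceeds $p_0$. The proof of (a) shows that $P\le R-\eta$ is preserved.
Only \down\ epochs decrease $P$. By~\eqref{eq:load} they start with
$P\ge(1-p_0)(R-3\eta)=(1-p_0)(L+2\eta)$, and they remove at most $\sigma/W$.
\end{proof}

\section{Time to Remove Heavy Overload}\label{app:phase1}
\begin{proof}[Proof of Lemma~\ref{lem:phase1}]
Each regular epoch of Phase I starts with $P>W^4$. It therefore has mode \down\ and
satisfies $P\ge W^4-\sigma W^3\ge W^3$ throughout. By the absence of (M3), after
$\Delta+O(W^3)=o(n)$ rounds the phase has ended or we are at a boundary with
$r=\Delta$. For the rest of the phase every reply comes from a deep cut, and no
probability increases.

Let $y_j=p_0(\ell^4/\lambda)^j$ and let $J$ be minimal with $y_J\le1/n$. Then
\[
J\le1+\frac{\ln n}{\ln(\lambda/\ell^4)}=(1+o(1))\frac{\ln n}{\ln\ln n},
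\]
and in particular $J\le W$. We divide the rest of the phase into steps
$0,\dots,J$. Step $j$ begins at the first boundary in this period at which at most
$jn/W^9$ clients have a clipped probability above $y_j$. For $j=0$ this holds at
once. A step ends when the next one begins or the phase ends. It suffices to show
that each step has expected length at most $(1+O(1/\ell))\,n/\sigma$.

Fix $j$, and put $y=y_j$ and $z=2y/\lambda$. Call a client \emph{high} while its
clipped probability exceeds $y$. Since $y\ge1/(Wn)$, we have $u\le y/\lambda$. This
gives two facts about a received client with clipped probability $a$ in an acting
round.
\begin{itemize}
\item If $a\le y$ and $x\le y$, its new probability is at most $z$.
\item If $a>y$ and $x\le a$, its new probability is at most $a/2$. We call this a
\emph{halving}.
\end{itemize}
At most $n/W^8$ clients are high when the step begins, and each can be halved at most
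$bW$ times. So the step contains at most $h=bn/W^7$ halvings. We distinguish three
types of acting rounds, according to the state at their start.

\paragraph{Rounds with $x>y$}
Consider an epoch of the step and condition on the past. For the following
comparison, let the epoch run to its end even if a mishap occurs. Let $\mathcal B$ be
the event that it receives a high client. Let $\mathcal C$ be the event that one of
its acting rounds receives a high client with $a\ge x$. We claim that
$\Pr[\mathcal B]\le(W^2+1)\Pr[\mathcal C]$.

The sets received in the first $W^2+1$ rounds are independent and identically
distributed. Suppose that they contain a high client. By symmetry, the last of these
rounds attains their largest clipped probability with conditional probability at
least $1/(W^2+1)$. This round is an acting round, so $\mathcal C$ then occurs. If
instead the first high client is received later, then $x\le y$ at that time and
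$\mathcal C$ certainly occurs. This proves the claim.

An epoch with $\mathcal C$ and without a mishap contains a halving, so $\mathcal C$
occurs in at most $h+1$ epochs of the step. Rounds with $x>y$ occur only in epochs
with $\mathcal B$. Their expected number is thus at most
$W^3(W^2+1)(h+1)=O(n/W^2)$.

In step $J$ all acting rounds have this type, because
$x\ge\min\{p_0,W^4/(2n)\}>1/n$ by Lemma~\ref{lem:facts}(b). We now assume $j<J$.

\paragraph{Rounds with $x\le y$ and $P\ge\ell nz$}
Let the gain of such a round be the number of received clients with probability above
$z$. Each of them is halved or drops to at most $z$, so the total gain is at most
$n+h$. By Chebyshev's inequality, at least $\sigma$ clients ping with probability
$1-O(1/P)\ge1-O(W^{-3})$. By Lemma~\ref{lem:recv}, the expected number of received
clients with probability at most $z$ is at most $e\sigma nz/P\le e\sigma/\ell$. The
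expected gain is therefore at least $\sigma(1-O(1/\ell))$. By
Lemma~\ref{lem:drift}(a), the expected number of these rounds is at most
$(1+O(1/\ell))\,n/\sigma$.

\paragraph{Rounds with $x\le y$ and $P<\ell nz$}
Let $M$ count the clients that were not high when the step began and whose
probability still exceeds $y_{j+1}=\ell^4z/2$. Each of them is received, and then no
longer counted, with probability at least
\[
\frac{y_{j+1}}{P+1}\ge\frac{\ell^4z/2}{2\ell nz}=\frac{\ell^3}{4n}.
\]
By Lemma~\ref{lem:drift}(b), the expected number of these rounds with $M>n/W^9$ is
$O(n/\ell^2)$. Once $M\le n/W^9$, the step ends at the next boundary.

\medskip
We add the three bounds and $O(W^3)$ rounds for the last epoch. The listening rounds
contribute a further factor of $1+1/W$. This gives the required bound for the step.
\end{proof}

\section{Time to Remove the Remaining Overload}\label{app:phase2}
\begin{proof}[Proof of Lemma~\ref{lem:phase2}]
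By Lemma~\ref{lem:facts}(a), $P\le W^4$ throughout the phase. In an acting round,
each client above $p_0$ is received with probability at least $p_0/(W^4+1)$, and it
never exceeds $p_0$ again. By Lemma~\ref{lem:drift}(b), we reach a boundary without
such clients after $O(W^8\log n)=o(n)$ expected rounds. All later epochs of the phase
start with $P>R-\eta$ and have mode \down.

Let $X(y)=\sum_v(p(v)-y)^+$. Neither balancing nor cutting increases $X(y)$, and
$X(p_0)=0$. We use steps $y=p_0,p_0/2,p_0/4,\dots$. Step $y$ begins at a boundary
with $X(y)\le W^{-4}$. It ends at the first boundary with $X(y/2)\le W^{-4}$, or with
the phase. If the phase is not over when step $y$ begins, then
$1<P\le ny+W^{-4}$ at that time. Hence $y\ge1/(2n)$, and throughout the step
\[
P+1\le\min\{2W^4,\,5ny\}.
\]

Mark the acting rounds of the step that start with $x\le2y$ and $X(y/2)>W^{-4}$. In
such a round, a cut of either kind maps a value $a\le2y$ to at most $y/2$, and a
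value $a>2y$ to at most $a/4$. So the joint contribution of the received clients to
$X(y/2)$ shrinks by a factor of at least $4$. By Lemma~\ref{lem:recv}, the expected
decrease of $X(y/2)$ is at least
\[
\frac34\cdot\frac{y/2}{P+1}\cdot X(y/2).
\]
Since $X(y/2)\le W^4$, Lemma~\ref{lem:drift}(b) bounds the expected number of marked
rounds by $O(\ell\min\{W^4/y,\,n\})$.

The clients above $2y$ have total probability at most $2X(y)\le2W^{-4}$. Thus in each
epoch of the step, with conditional probability at least $1/2$, none of them pings.
Every such epoch, except possibly the last epoch of the step, has $W^3$ marked
rounds. So the step has expected length $O(\ell\min\{W^4/y,\,n\}+W^3)$.

For $y\ge W^4/n$ the first terms form a geometric series with sum $O(n\ell)$. There
are $O(\ell)$ steps with $1/(2n)\le y<W^4/n$, and $O(W)$ steps in all. The total is
$O(n\ell^2)$.
\end{proof}

\section{Time to Restore Weak Fairness}\label{app:phase3}
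\begin{proof}[Proof of Lemma~\ref{lem:damage}]
Write $k=k_0+k_1+k_2$. Here $k_0$ counts initial clients, $k_1$ counts cuts in the
first epoch, and $k_2$ counts cuts in regular epochs. Since
$\ln(1+k)\le\sum_i\ln(1+k_i)$, we can bound the three contributions to $\Gamma$
separately.

\paragraph{Initial clients}
We have $k_0(\theta)\le n$, and $k_0(\theta)=0$ for $\theta\le\pmin$. The
contribution is $O(\pmin^{-1}\log n)$. It vanishes if $\pmin\ge1/n$, since
$\theta_0<1/n$.

\paragraph{The first epoch}
Let $p_1=\min\{\pmin,p_0\}$. In the first non-empty round all values $a_i$ are at
least $p_1$, before and after balancing. For the rest of the epoch, $x\ge p_1$. So
every cut that lowers a value in this epoch has a result of at least $p_1/\lambda$,
whatever the initial memory was. As $\theta_0<p_0/\lambda$, we get $k_1(\theta)=0$
unless $\theta>\pmin/\lambda$. Also $k_1(\theta)\le\sigma W^3$.
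By~\eqref{eq:params} the contribution is
\[
O(\lambda\ell/\pmin)=O(\ell^{-2}\pmin^{-1}\log n),
\]
which is $O(\ell^{-2}n\log n)$ if $\pmin\ge1/n$.

\paragraph{Regular epochs}
By Lemma~\ref{lem:facts}(b), a cut counted by $k_2(\theta)$ is deep. It requires
$x<\lambda\theta$, and $\lambda\theta<p_0$. The same lemma then shows that
$\theta>8\theta_0/\lambda$ and that the epoch started with $P<2\lambda n\theta$. In
particular, only $O(\ell)$ values of $\theta$ contribute.

Fix one of them and let $K=\max\{R,2\lambda n\theta\}$. Then $K\le\lambda$, and
$K=O(\lambda n\theta)$ because $\lambda n\theta>8n\theta_0=1/(2\kappa)$. All cuts
counted by $k_2(\theta)$ come after the first boundary with $P\le K$. From then on
$P\le K$ by Lemma~\ref{lem:facts}(a), so each round is empty with probability at
least $e^{-\kappa K}$. After the next empty round, $r$ cannot return to $\Delta$
without a mishap of type (M4). Hence $\E[k_2(\theta)]\le\sigma e^{\kappa K}$, and by
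Jensen's inequality
\[
\frac{\E[\ln(1+k_2(\theta))]}{\theta}=O(K/\theta)=O(\lambda n).
\]
The expected contribution is $O(\ell\lambda n)=O(\ell^{-2}n\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase3}]
For $\theta\in\mathcal T$ let $D(\theta)=\sum_v(\theta-p(v))^+$. Clipping, balancing
and doubling do not increase $D(\theta)$. A cut increases it only if it is counted by
$k(\theta)$, and then by at most $\theta$. So at all times
\begin{equation}\label{eq:deficit}
D(\theta)\le\theta\,k(\theta).
\end{equation}
Throughout the phase, $P\le R$ and all probabilities are at most $p_0$
(Lemma~\ref{lem:facts}). By~\eqref{eq:load}, the set of pinging clients equals a
given set $A$ with probability at least $e^{-\kappa R}\prod_{v\in A}p(v)$.

\paragraph{Reaching $I$}
We first wait for a boundary with $P\ge L+\eta/2$. Until then every epoch starts with
$\Lambda\le L+\eta$ and has mode \up. Let $q$ be the smallest probability at the start
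of the phase. The sum $\sum_v1/p(v)$ starts at no more than $n/q$ and does not
increase in \up\ epochs. At least $n-2R/p_0\ge n/2$ clients have $p(v)\le p_0/2$. If
such a client pings alone in an acting round, the sum falls by $1/(2p(v))$. The
expected decrease per acting round is thus at least $e^{-\kappa R}n/4$. By
Lemma~\ref{lem:drift}(a), we wait $O(1/q+W^3)$ rounds in expectation.

We have $1/q=O(n+\Gamma)$. This is clear if $q\ge\theta_0$. Otherwise the least
$\theta\in\mathcal T$ above $q$ satisfies $\theta\le2q$, and $k(\theta)\ge1$
by~\eqref{eq:deficit}.

Phase II ended with $P\le R-\eta$, and an epoch adds at most $\sigma/W$. So now
$P\in I$, and this persists by Lemma~\ref{lem:facts}(c). After $O(1)$ further expected
rounds there is an empty round. From then on $r<\Delta/2$ until the first mishap.
There are no more deep cuts, so the numbers $k(\theta)$ are final and every
$D(\theta)$ is non-increasing.

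\paragraph{Raising the minimum}
For each $\theta\in\mathcal T$ in increasing order, we wait until
$D(\theta)\le\theta/2$. From that time on all probabilities are at least $\theta/2$.
While we wait for $\theta$, all probabilities are therefore at least $\theta/4$. For
the least $\theta$ this holds as well, because $\theta<2u$.

Suppose that exactly two clients $v,w$ ping in an acting round, where $p(v)<\theta$
and $p(w)\ge P/(2n)\ge8\theta_0$. Both are received because $\sigma\ge2$. Balancing
gives each at least $4\theta_0-u\ge\theta_0$, and by Lemma~\ref{lem:facts}(b) both
replies are at least $\theta_0$. So $D(\theta)$ falls by $\theta-p(v)$. The possible
partners $w$ have total probability at least $P/2\ge1/2$, and the events for different
pairs are disjoint. The expected decrease of $D(\theta)$ in an acting round is thus at
least
\[
\frac{e^{-\kappa R}}2\sum_vp(v)\,(\theta-p(v))^+
\ \ge\ \frac{e^{-\kappa R}}8\,\theta\,D(\theta).
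\]
There is no wait if $k(\theta)=0$. Otherwise, by~\eqref{eq:deficit} and
Lemma~\ref{lem:drift}(b), the wait takes $O(\theta^{-1}\ln(1+k(\theta)))$ acting
rounds in expectation. The sum over $\theta$ is $O(\Gamma)$. The listening rounds at
most double this, up to an additive $O(W^3)$.

Now all probabilities lie in $[\theta_0/2,p_0]$, $P\in I$ and $r<\Delta/2$. The state
at the next boundary is legitimate.
\end{proof}

\end{document}
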